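# A Tight 3/4 Bound for the Subtour LP of the Asymmetric Maximum TSP with Mixed Weights or Half-Integral Solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

Lewenstein and Sviridenko asked how subtour elimination constraints can be used in rounding the LP of the Asymmetric Maximum TSP. We give a rounding procedure that uses them. Take any solution of the subtour LP on an even number of vertices. We produce a random collection of disjoint directed paths that joins each unordered pair of vertices with probability exactly 3/4 of the LP value on that pair. The constant is best possible.

This determines the integrality gap for two classes of instances. The first has *mixed* weights, meaning that opposite edges have equal weight or one of them has weight zero. The second has arbitrary weights and a half-integral LP optimum. In both classes the gap is exactly 3/4 for every even $n\ge6$, and tends to 3/4 for odd $n$. We also bound the gap of the minimum asymmetric $\{1,2\}$-TSP by $5/4+O(1/n)$. For unrestricted instances we show that the gap is at most 3/4, and we leave equality open.

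## 1 Introduction

**Problem Formulation.** An instance of the maximum asymmetric travelling salesman problem (Max TSP) is a complete loopless directed graph on a set $V$ of $n\ge 4$ vertices, with weights $w_{uv}\ge0$. The goal is a Hamiltonian cycle of largest weight, and we denote this weight by $opt$. Let $lp$ be the optimum of the subtour LP, stated in Section 2.2. The *integrality gap* of a class of instances is the infimum of $opt/lp$ over the class.

We call the weights *mixed* if, for all $u\ne v$, either $w_{uv}=w_{vu}$ or $\min\{w_{uv},w_{vu}\}=0$. Such weights describe a graph in which each pair of vertices is joined by one undirected edge, one directed edge, or nothing.

**Motivation.** Lewenstein and Sviridenko [8] obtained a 5/8 approximation from the cycle cover LP with the added constraints $x_{uv}+x_{vu}\le1$. They observed that this LP has an instance with gap 2/3, and that the subtour elimination constraints remove that instance. They left open how a rounding algorithm could profit from these constraints.

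The two classes for which we answer this question are natural ones.

1. Mixed weights include symmetric weights, weights supported on an oriented graph, and all $\{0,1\}$ weights. The last case covers the minimum asymmetric $\{1,2\}$-TSP.
2. Half-integral solutions are a standard test case for integrality gaps of travelling salesman problems.

**Previous Results.** Kosaraju, Park and Stein [7] introduced the path-coloring method, which was developed further in [1, 8]. Kaplan, Lewenstein, Shafrir and Sviridenko [6] reached the factor 2/3 by rounding the LP of [8]. Paluch, Elbassioni and van Zuylen [13] gave a simpler combinatorial algorithm with the same factor. Paluch announced the factor 3/4 in a preprint [10], and later gave a simpler, detailed version with factor 7/10 [12]. These two papers compare their tours with $opt$, so they give no bound on the integrality gap.

For $\{0,1\}$ weights, Bläser [2] and Paluch [11] obtained the factor 3/4, again relative to $opt$. For symmetric weights the factor 4/5 is known [3].

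Mnich and Mömke [9] studied the subtour LP of the minimum asymmetric $\{1,2\}$-TSP and showed that its gap is at least 6/5. With the LP value rounded up to an integer, they proved upper bounds of 3/2 in general and 4/3 for half-integral solutions. The factor 2/3 of [6] corresponds to 4/3 for this problem.

**Our results.** For even $n$ we prove the following.

- Every LP solution $x$ can be rounded to a random collection of disjoint paths that contains one of $(u,v),(v,u)$ with probability $\frac34(x_{uv}+x_{vu})$ (Theorem 1).
- If the weights are mixed, or if $x$ is half-integral, a tour of weight at least $\frac34\,w\cdot x$ can be found in deterministic polynomial time. For other inputs the same bound holds with an explicit error term (Theorem 2).

For odd $n$ the bound on the tour loses a factor $1-1/n$ (Theorem 3). One family of instances shows that 3/4 is tight for both classes (Theorem 4). For distances in $\{1,2\}$ we obtain a tour of length at most 5/4 times the LP value, plus $3/4$ when $n$ is odd (Corollary 1).

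We do not prove the bound 3/4 for arbitrary weights and arbitrary $x$. The rounding preserves the total use of each pair of vertices, but it may shift use from one direction to the other.

Two ideas are borrowed. Wolsey's analysis of Christofides' algorithm [15] uses half of a subtour LP solution to meet parity constraints. We use that half as slack in a system of capacity constraints. Replacing an edge of a 2-cycle by its reverse appears in [8], and our rule for doing so is close to the treatment of half-edges in [11].

## 2 Algorithm and Analysis

Throughout this section $n$ is even. Odd $n$ is treated in Section 3.

A *path collection* is the edge set of a family of vertex-disjoint directed paths. It can be patched into a tour without losing weight. A directed multigraph is *2-path-colorable* if its edges can be partitioned into two path collections. We write $\delta^+(S)$ and $\delta^-(S)$ for the edges leaving and entering $S$, and $\delta(U)$ for a cut in an undirected graph.

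### 2.1 Path Coloring and Previous Solutions

We use two known results. The first is the Path-Coloring Lemma of [8, Lemma 2]. It extends a lemma stated in [7] and proved in [1].

**Lemma 1 (Path-Coloring Lemma).** *Let $H$ be a loopless directed multigraph with the following properties.*

1. *Every vertex has indegree at most 2, outdegree at most 2 and total degree at most 3.*
2. *If $H$ contains both $(u,v)$ and $(v,u)$, then these are the only edges between $u$ and $v$, and neither lies on a directed cycle of length at least 3.*

*Then $H$ is 2-path-colorable, and a coloring can be found in polynomial time.*

The second is the theorem of Edmonds and Johnson [4] on capacitated perfect $b$-matchings; see [14, Chapter 32].

**Lemma 2.** *Let $N=(W,L)$ be a loopless undirected multigraph, and let $b\in\mathbb Z_{\ge0}^W$ and $c\in\mathbb Z_{\ge0}^L$. Consider the system*
$$0\le p\le c,\qquad p(\delta(t))=b(t)\quad(t\in W).$$
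*A solution $p$ is a convex combination of integral solutions if and only if*
$$\sum_{\ell\in\delta(U)\setminus F}p(\ell)+\sum_{\ell\in F}\bigl(c(\ell)-p(\ell)\bigr)\ \ge\ 1 \tag{1}$$
*for all $U\subseteq W$ and $F\subseteq\delta(U)$ with $b(U)+c(F)$ odd. A linear function can be maximized over the integral solutions in polynomial time.*

The algorithms of [7, 1, 8] start from the union of a cycle cover and a matching. This union has weight at least $\frac32\,opt$, but edges must be discarded before Lemma 1 applies. In particular, a matching edge may fall on a 2-cycle of the cover, which puts three edges on one pair of vertices.

We choose the whole multigraph of degree 3 in one step, under capacities that prevent this.

### 2.2 Subtour LP and Algorithm Outline

**SUBTOUR LP**

Maximize $w\cdot x$ subject to

| | | |
|---|---|---|
| $x(\delta^+(v))=x(\delta^-(v))=1$ | $v\in V$ | (degree constraints) |
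| $x(\delta^+(S))\ge1$ | $\emptyset\ne S\subsetneq V$ | (subtour constraints) |
| $x_{uv}\ge0$ | $u\ne v$ | (non-negativity constraints) |

This LP can be solved in polynomial time. The degree constraints give $x(\delta^-(S))=x(\delta^+(S))$ for every $S$. The subtour constraint for $\{u,v\}$ gives $x_{uv}+x_{vu}\le1$.

Fix a feasible $x$ and a subset $E$ of its support. Only edges of $E$ will appear in our path collections. Call a pair $\{u,v\}$ *two-way* if both $(u,v)$ and $(v,u)$ lie in $E$. A two-way pair is

- *balanced* if $x_{uv}=x_{vu}=\frac12$;
- *tilted* if one of its edges, called the *leading edge*, has value greater than $\frac12$;
- *light* otherwise.

Edges of balanced and tilted pairs are *special*. All other edges of the support, including those outside $E$, are *ordinary*.

We build an undirected multigraph $N$ and call its edges *links*. For each $v\in V$ it has three nodes $v,v^+,v^-$. Its links are:

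- the links $vv^+$ and $vv^-$, for every $v\in V$;
- an *ordinary link* $u^+v^-$, for every ordinary edge $(u,v)$;
- two parallel links $uv$ for every balanced pair, one for each of its edges;
- one link $uv$ for every tilted pair, shared by its two edges.

The *route* of an ordinary edge $(u,v)$ is the path $u,u^+,v^-,v$. The route of a special edge is its link. The *load* $\mu(\ell)$ of a link is the sum of $x_e$ over the edges $e$ whose route contains $\ell$. Every load is at most 1. The *capacity* of a link is
$$c(\ell)=\lceil 2\mu(\ell)\rceil .$$

A *selection* is an integral vector $z$ on the links such that $0\le z\le c$ and, for all $v\in V$,
$$z(\delta(v))=3,\qquad z(vv^+)=\sum_u z(v^+u^-),\qquad z(vv^-)=\sum_u z(u^+v^-). \tag{2}$$

Section 2.4 turns each selection $z$ into a 2-path-colorable multigraph $H(z)$. The algorithm below is stated for mixed weights or half-integral $x$. In those cases $w(H(z))$ is a linear function of $z$, as we show in Section 2.5.

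**ROUNDING ALGORITHM**

**Step 1.** Solve the subtour LP, or take a given feasible solution $x$.

**Step 2.** Set $E=\{e: x_e>0,\ w_e>0\}$ and build $N$.

**Step 3.** Find a selection $z$ that maximizes $w(H(z))$.

**Step 4.** Split $H(z)$ into two path collections.

**Step 5.** Patch the heavier collection into a tour.

### 2.3 Using the Subtour Constraints

**Lemma 3 (Selection Lemma).** *The vector $z^*=\frac32\mu$ is a convex combination of selections. A linear function can be maximized over selections in polynomial time.*

**Proof.** The links at a node $v\in V$ have total load 2. Every route that enters $v^+$ or $v^-$ passes through it. Hence $z^*$ satisfies (2). Since $c\ge2\mu$, we also have
$$\min\{z^*(\ell),\ c(\ell)-z^*(\ell)\}\ \ge\ \tfrac12\mu(\ell)\qquad\text{for every link }\ell. \tag{3}$$

Substitute $p=c-z$ on ordinary links and $p=z$ on all other links. Let $b(v)=3$ for $v\in V$. Let $b(v^+)$ and $b(v^-)$ be the total capacity of the ordinary links at $v^+$ and $v^-$, respectively. Then (2) becomes $p(\delta(t))=b(t)$ for every node $t$. So selections correspond exactly to the integral solutions in Lemma 2, which proves the second claim.

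It remains to check (1) for the image $p^*$ of $z^*$. Fix $U$ and $F\subseteq\delta(U)$ with $b(U)+c(F)$ odd. For $\ell\in\delta(U)$ let $s(\ell)$ be its term in (1). This term equals $z^*(\ell)$ or $c(\ell)-z^*(\ell)$, so $s(\ell)\ge\frac12\mu(\ell)$ by (3). Put $S=U\cap V$. There are three cases.

*Case 1: $\emptyset\ne S\ne V$.* The route of a support edge with exactly one end in $S$ contains a link of $\delta(U)$. By the subtour constraints,
$$\sum_{\ell\in\delta(U)}s(\ell)\ \ge\ \tfrac12\mu(\delta(U))\ \ge\ \tfrac12\bigl(x(\delta^+(S))+x(\delta^-(S))\bigr)\ \ge\ 1 .$$

*Case 2: $S=\emptyset$.* Split $U$ into the set $U^+$ of its nodes $v^+$ and the set $U^-$ of its nodes $v^-$. Every link inside $U$ joins $U^+$ to $U^-$. Add the degree equations over $U^+$ and subtract those over $U^-$. The links inside $U$ cancel, which leaves
$$\sum_{\ell\in\delta(U)}\pm p^*(\ell)=b(U^+)-b(U^-)$$
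for suitable signs. Now write $p^*=c-s$ on $F$ and $p^*=s$ on $\delta(U)\setminus F$. It follows that a signed sum of the numbers $s(\ell)$ is an integer congruent to $b(U)+c(F)$ modulo 2. This integer is odd and the $s(\ell)$ are nonnegative, so their sum is at least 1.

*Case 3: $S=V$.* The sum of $b$ over all nodes is $3n$ plus twice the total capacity of the ordinary links. This is even because $n$ is even. So the complement of $U$ has the same cut and the same parity of $b$, and Case 2 applies to it. □

### 2.4 Transformation into a 2-Path-Colorable Graph

Let $z$ be a selection. We first form a directed multigraph $H_0$ on $V$.

- For an ordinary link $\ell$, or a link $\ell$ of a balanced pair, take $z(\ell)$ copies of the corresponding edge.
- For the link $\ell$ of a tilted pair, take $z(\ell)$ copies of the leading edge.

By (2), every vertex has total degree 3 in $H_0$.

A two-way pair carries at most two edges of $H_0$. Indeed, a tilted pair has one link of capacity 2, and a balanced or light pair has two links of capacity 1. Call a two-way pair *doubled* if it carries exactly two edges.

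Each end of a doubled pair has exactly one further edge, its *outer edge*. Since all degrees are 3, doubled pairs are vertex-disjoint, and no outer edge belongs to a doubled pair. A doubled pair is therefore in one of two configurations.

**Configuration 1.** The outer edge at one end $u$ enters $u$, and the outer edge at the other end $v$ leaves $v$. We replace the edges of the pair by two copies of $(u,v)$.

**Configuration 2.** Both outer edges enter the pair, or both leave it. We replace the edges of the pair by one copy of $(u,v)$ and one copy of $(v,u)$.

These replacements change no outer edge, so they do not interfere with one another. After making all of them, we delete every edge that is not in $E$. The result is $H(z)$.

**Lemma 4.** *For every selection $z$, the multigraph $H(z)$ is 2-path-colorable.*

**Proof.** We check the two properties in Lemma 1. Total degrees are at most 3.

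Consider an end of a doubled pair. In either configuration, the replacement leaves it with at least one entering edge and at least one leaving edge among its three edges. So its indegree and outdegree are at most 2.

Now let $v$ lie in no doubled pair, and suppose that $k$ special edges of $H_0$ enter $v$. They are distinct edges, and each has $x$-value at least $\frac12$. Hence $\mu(vv^-)\le1-k/2$ and $c(vv^-)\le2-k$. By (2), at most $2-k$ ordinary edges enter $v$, so its indegree is at most 2. The outdegree is bounded in the same way. This proves property 1.

Suppose that $H(z)$ contains both $(u,v)$ and $(v,u)$. Both edges lie in $E$, so $\{u,v\}$ is a doubled pair in Configuration 2. There is no third edge between $u$ and $v$. Moreover, either no edge enters the set $\{u,v\}$ or no edge leaves it. Thus no directed cycle of length at least 3 meets this set, which proves property 2. □

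The replacements preserve the number of edges on every pair. On balanced pairs they also preserve each direction on average.

**Lemma 5 (Balancing Lemma).** *Let $\{u,v\}$ be a balanced pair. The number of copies of $(u,v)$ in $H(z)$ is given by a linear function of $z$ whose value at $z^*$ is $\frac34$.*

**Proof.** Let $I_u$ be the number of edges of $H_0$ that enter $u$ from outside the pair. Let $O_u$ be the number that go from $u$ to a vertex outside the pair. Define $I_v$ and $O_v$ likewise.

The support edges entering $u$ from outside the pair have total value $\frac12$, and so do those leaving $u$ for the outside. In particular, $u$ lies in no tilted pair. So the entering edges are either all ordinary, or they consist of a single edge of another balanced pair. In both cases $I_u=z(\ell)$ for a fixed link $\ell$ of load $\frac12$. Thus $I_u\le1$, and $I_u$ is a coordinate of $z$ whose value at $z^*$ is $\frac34$. The same holds for $O_u$, $I_v$ and $O_v$.

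Let $\ell_{uv}$ be the link of $(u,v)$. We claim that the number of copies of $(u,v)$ in $H(z)$ is
$$z(\ell_{uv})+I_u-I_v. \tag{4}$$

If the pair is not doubled, then degree 3 forces $I_u=O_u=I_v=O_v=1$. No replacement is made, so (4) is correct.

If the pair is doubled, then $z(\ell_{uv})=1$. Also $I_u=1$ exactly when the outer edge at $u$ enters $u$, and similarly for $v$. The replacement leaves two copies of $(u,v)$ if $I_u-I_v=1$, one copy if $I_u-I_v=0$, and none if $I_u-I_v=-1$. So (4) is again correct.

At $z^*$ the expression (4) equals $\frac34+\frac34-\frac34=\frac34$. □

### 2.5 Putting it all together

**Theorem 1.** *Let $n$ be even, let $x$ be feasible for the subtour LP, and let $E$ be any subset of its support. There is a random path collection $P\subseteq E$ with the following properties.*

1. *If $(u,v)\in E$ and $(v,u)\notin E$, then $\Pr[(u,v)\in P]=\frac34x_{uv}$.*
2. *If both edges lie in $E$, then $\Pr[(u,v)\in P\text{ or }(v,u)\in P]=\frac34(x_{uv}+x_{vu})$.*
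3. *If both lie in $E$ and $x_{uv}=x_{vu}=\frac12$, then each belongs to $P$ with probability $\frac38$.*

**Proof.** By Lemma 3 there is a random selection $z$ with mean $z^*$. By Lemma 4 we can split $H(z)$ into two path collections. Let $P$ be one of them, chosen uniformly at random.

A path collection contains at most one edge between any two vertices. So each probability in the theorem is half the expected number of corresponding edges in $H(z)$. In part 1 this expectation is $\frac32x_{uv}$, because no replacement affects the edge. In part 2 it is $\frac32(x_{uv}+x_{vu})$, because replacements preserve the number of edges on a pair. In part 3 it is $\frac34$, by Lemma 5. □

We now bring in the weights. Call an ordered pair $(u,v)$ *exceptional* if

- $w_{uv}>w_{vu}>0$;
- $x_{uv}$ and $x_{vu}$ are both positive; and
- $x_{uv}$ and $x_{vu}$ are not both equal to $\frac12$.

Define
$$\Delta(w,x)=\sum_{(u,v)\text{ exceptional}}\min\{(w_{uv}-w_{vu})\,x_{uv},\ \ w_{vu}\,x_{vu}\}.$$

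Mixed weights have no exceptional pairs. Neither does a half-integral $x$, since $x_{uv}+x_{vu}\le1$.

**Theorem 2.** *Let $n$ be even and let $x$ be feasible for the subtour LP. A tour of weight at least $\frac34\bigl(w\cdot x-\Delta(w,x)\bigr)$ can be found in deterministic polynomial time. If $w$ is mixed or $x$ is half-integral, its weight is at least $\frac34\,w\cdot x$.*

**Proof.** For each exceptional pair, either lower $w_{uv}$ to $w_{vu}$ or lower $w_{vu}$ to zero, whichever reduces $w\cdot x$ less. This reduces $w\cdot x$ by exactly $\Delta(w,x)$ and raises no weight. We may therefore assume that there are no exceptional pairs.

Take $E$ as in Step 2. The two edges of a light or tilted pair now have equal weight, so replacements on those pairs do not change the weight. By Lemma 5, the weight on balanced pairs is linear in $z$. Every other edge of $E$ is unaffected by the replacements. Hence $w(H(z))=f(z)$ for an explicit linear function $f$, and $f(z^*)=\frac32\,w\cdot x$.

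By Lemma 3, Step 3 takes polynomial time and returns a selection with $f(z)\ge f(z^*)$. By Lemmas 4 and 1, Step 4 takes polynomial time. The heavier path collection is contained in $E$ and has weight at least $\frac34\,w\cdot x$. □

## 3 Graphs with an Odd Number of Vertices

No multigraph on an odd number of vertices has all degrees equal to 3. We reduce to the even case by adding or removing a vertex.

**Theorem 3.** *Let $n\ge5$ be odd.*

1. *For every feasible $x$, a tour of weight at least $\frac34(1-\frac1n)\bigl(w\cdot x-\Delta(w,x)\bigr)$ can be found in polynomial time.*
2. *For mixed weights, a tour of weight at least $\frac34\,opt$ can be found in polynomial time.*

**Proof.** For part 1, first remove the exceptional pairs as in Theorem 2. Choose a vertex $r$ that minimizes $\sum_u w_{ur}x_{ur}$, and set the weights of all edges entering $r$ to zero. This loses at most a $1/n$ fraction of $w\cdot x$.

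Split $r$ into two vertices. The vertex $r'$ receives the edges entering $r$, and $r''$ receives the edges leaving $r$. Give the edge $(r',r'')$ value 1 and weight 0. All other new edges get value 0 and weight 0.

The degree constraints still hold. A cut that separates $r'$ from $r''$ is crossed by the new edge, so it has value at least 1 in both directions. All other cuts keep their values. The new solution is therefore feasible, and it has no exceptional pairs.

Apply the proof of Theorem 2 to this instance on $n+1$ vertices. The resulting path collection uses only edges of positive weight, so it avoids $r'$. It is thus a path collection of the original graph, and it has the required weight.

For part 2 we guess two consecutive edges $(v_1,v_2),(v_2,v_3)$ of an optimal tour, as in [8, Section 3]. Solve the LP with both variables fixed to 1. For a correct guess its value is at least $opt$. Delete $v_2$, and give $(v_1,v_3)$ value 1 and weight $w_{v_1v_2}+w_{v_2v_3}$.

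Each cut of the smaller graph has the same value as the original cut that puts $v_2$ on the side of $v_1$. So the new solution is feasible. It follows that $(v_3,v_1)$ has value 0, and so there are no exceptional pairs. Theorem 2 gives a path collection of weight at least $\frac34\,opt$. If it contains $(v_1,v_3)$, replace that edge by the two guessed edges. Then patch the collection into a tour. □

## 4 Tightness and Consequences

The weights in the next lemma are the coefficients of a classical lifted 4-cycle inequality for the asymmetric travelling salesman polytope; see [5].

**Lemma 6.** *For every $n\ge5$ there is an instance with mixed weights and a half-integral optimal LP solution for which $lp=4$ and $opt=3$.*

**Proof.** Take vertices $p,q,a,b,s_1,\dots,s_k$, where $k=n-4$. Set
$$w_{pq}=w_{qp}=2,\qquad w_{pa}=w_{aq}=w_{qb}=w_{bp}=1,$$
and let all other weights be zero. These weights are mixed.

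Let $x$ equal $\frac12$ on these six edges and on $(a,s_1),(b,s_1),(s_k,a),(s_k,b)$. Let it equal 1 on the edges $(s_i,s_{i+1})$, and 0 elsewhere. The degree constraints hold. When directions are ignored, $x$ is the average of the two undirected Hamiltonian cycles
$$a,p,q,b,s_1,\dots,s_k\qquad\text{and}\qquad b,p,q,a,s_1,\dots,s_k .$$
So every cut has total value at least 2, and hence at least 1 in each direction. Thus $x$ is feasible, and $w\cdot x=4$.

The weight of an edge is at most the number of its ends in $\{p,q\}$. The degree constraints therefore give $lp\le4$, so $x$ is optimal.

A tour that contains $(p,q)$ contains none of $(q,p),(p,a),(a,q)$. It also cannot contain both $(q,b)$ and $(b,p)$, which would close a triangle. So its weight is at most 3. The case of $(q,p)$ is symmetric. A tour with neither edge contains at most three edges of the cycle $p,a,q,b$, since $n\ge5$. Some tour contains three of them, so $opt=3$. □

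Theorems 2 and 3 and Lemma 6 together give the following.

**Theorem 4.** *Consider either the $n$-vertex instances with mixed weights, or the $n$-vertex instances with a half-integral optimal LP solution. In both cases the integrality gap of the subtour LP is exactly $\frac34$ for even $n\ge6$. For odd $n\ge5$ it lies between $\frac34(1-\frac1n)$ and $\frac34$.*

Lemma 6 also shows that the constant in Theorem 1 cannot be increased, and that the gap over all instances is at most 3/4.

**Corollary 1.** *Let $\lambda$ be the subtour LP value of an instance of the minimum asymmetric $\{1,2\}$-TSP. In polynomial time one can find a tour of length at most $\frac54\lambda$ if $n$ is even, and at most $\frac54\lambda+\frac34$ if $n$ is odd.*

**Proof.** Give an edge of length $d$ the weight $2-d$. These weights lie in $\{0,1\}$, so they are mixed. We have $\lambda=2n-lp$ and $lp\le n$. For even $n$, Theorem 2 gives a tour of length at most
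$$2n-\tfrac34\,lp\ \le\ \tfrac54(2n-lp)=\tfrac54\lambda .$$
For odd $n$, the loss in Theorem 3 adds at most $\frac34\,lp/n\le\frac34$. □

## 5 Conclusion

The subtour constraints enter the rounding through parity. Half of an LP solution has total value at least 1 across every cut. Leaving that much slack in each capacity constraint allows $\frac32x$ to be rounded, without loss, to a multigraph of degree 3.

For unrestricted instances the integrality gap lies between 2/3, by [6], and 3/4, by Lemma 6. We conjecture that it equals 3/4. For even $n$ it would suffice to extend part 3 of Theorem 1 to light and tilted pairs, so that every edge $e$ is used with probability $\frac34x_e$. Lemma 5 does not extend directly, because on those pairs the number of reversed edges need not be a linear function of the selection.

A second open question is the exact gap of the minimum asymmetric $\{1,2\}$-TSP. The known lower bound is 6/5 [9], and Corollary 1 gives the upper bound $5/4+O(1/n)$.
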